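# Where the informative Hessian direction goes: gradient flow in phase retrieval below the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian phase retrieval, the Hessian at a random point can have a negative eigenvalue whose eigenvector is correlated with the signal. Bonnaire, Biroli and Cammarota predicted a regime in which gradient flow loses this direction in finite time and never finds the signal. We ask what becomes of the direction. We study their loss in dimension $N$ after discarding the measurements of magnitude below an arbitrary $\tau>0$, when $\beta N$ measurements remain and $\beta<1$. The flow is unconstrained, or spherical under an explicit further bound on $\beta$. We prove that its overlap with the signal tends to zero uniformly over all times. Yet, in explicit ranges of parameters, the Hessian has an informative outlier at both ends of the trajectory: it is the smallest eigenvalue at the start and the largest at the end. The main step holds for any well-conditioned underdetermined design and uniformly non-degenerate double-well losses. It shows that randomly initialized gradient flow, without noise, reaches any prescribed loss per sample in a time independent of the dimension.

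*Keywords*: Phase Retrieval, Gradient Flow, Random Matrices, Saddle Points.

## 1. Introduction

Local curvature is often used to predict whether descent will succeed in a high-dimensional non-convex landscape. When the gradient carries no macroscopic information on a planted signal, the Hessian may still do so, through an eigenvalue that has left the bulk in a BBP transition [2]. But the Hessian changes along the descent. For phase retrieval, Bonnaire, Biroli and Cammarota [1] describe an intermediate regime, their regime II, in which an informative negative direction is present only for a finite time. Amplifying the initial overlap takes a time of order $\log N$, so they predict that the flow fails as $N\to\infty$.

This leaves open whether the descent erases the information in the Hessian or moves it elsewhere in the spectrum. We answer this for a trimmed version of their loss, below the interpolation threshold. The answer requires control of the flow for all times, since escape could occur on any time scale that diverges with $N$.

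### 1.1. Settings: phase retrieval with a trimmed loss

Let $\|w^\star\|^2=N$ and $e=w^\star/\sqrt N$. Draw $M$ independent vectors $x_i\sim\mathcal N(0,I_N/N)$, with $M/N\to\alpha$, and observe $|y_i|$, where $y_i=x_i\cdot w^\star$. We keep the measurements with $|y_i|\ge\tau$; trimming is a common device in phase retrieval [4]. The retained vectors are the rows of $X\in\mathbb R^{n\times N}$, and
$$n/N\to\beta=\alpha\,\mathbb P(|\mathcal N(0,1)|\ge\tau).$$
With $z=Xw$ and $a\ge0$, the loss of [1] on these measurements is
$$\mathcal L(w)=\sum_{i=1}^nV_i(z_i),\qquad V_i(z)=\frac{(z^2-y_i^2)^2}{2(a+y_i^2)}.\tag{1}$$
Put $g_i=V_i'(z_i)$ and $K=XX^{\mathsf T}$. We consider two versions of the flow
$$\dot w=-X^{\mathsf T}g+\mu w.\tag{2}$$

- The *spherical flow* has $\mu=z\cdot g/N$ and starts uniformly on the sphere of radius $\sqrt N$. We then set $r=1$.
- The *free flow* has $\mu=0$ and starts from $\mathcal N(0,r^2I_N)$.

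The initial point is independent of the data. The magnetization and the Hessian are
$$m(t)=\frac{e\cdot w(t)}{\|w(t)\|},\qquad\mathcal H(t)=\sum_{i=1}^nV_i''(z_i(t))\,x_ix_i^{\mathsf T}.$$
As in [1], we omit the shift $-\mu I$ and call $\{m=0\}$ the equator. "With high probability" (w.h.p.) refers to $N\to\infty$.

### 1.2. Prior analyses of the Hessian and of the dynamics

The BBP transition of spectral estimators was located in [5, 6], and the optimal preprocessing, with threshold $\alpha=1/2$, in [6, 7]. The initial Hessian is studied further in [8]. The trapping states are analyzed in [1, 3, 9] by replica and Kac–Rice methods, at the level of rigor of theoretical physics. These works look for an outlier below the bulk.

The closest rigorous work is by Montanari and Wang [10]. They show that, for even targets, gradient descent stays uncorrelated with the signal for any bounded number of steps, and they characterize the negative outliers on that horizon. They leave the connection with logarithmic times open. Dynamical spectral transitions are also known for online SGD [11] and for the weights of a linear model [12]. Kovačević et al. [13] prove failure at infinite time for the correlation loss, where the flow is a power iteration on a matrix with an uninformative top eigenvector. They also prove success at large $\alpha$ for a truncated activation. We know of no earlier proof that gradient flow fails for all times although its initial Hessian has an informative negative outlier.

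Gradient methods avoid strict saddles almost surely [14, 15], but may need exponential time to do so [16]. Injected noise removes this obstruction [17]. Dimension-free convergence is known for underdetermined models with a strictly monotone link [18], which have no saddles. Our proof compares pairs of trajectories to bound the volume of the trapped set, an idea we take from [17]. It combines this with the cone argument of hyperbolic dynamics and a covering in the spirit of dimension bounds for attractors [19].

## 2. Summary of our contributions

Consider (1) with $\tau>0$ and $\beta<1$, and assume the bound (5) below in the spherical case.

I. **The flow never leaves the equator.** We prove $\sup_{t\ge0}|m(t)|\to0$, whether or not the initial Hessian is informative.

II. **The descent direction is lost in bounded time.** After a time independent of $N$, the signal has an arbitrarily small projection on the entire negative eigenspace of the Hessian.

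III. **The signal returns at the opposite edge.** Under an explicit BBP condition, the largest eigenvalue of the final Hessian is an informative outlier.

These statements make up Theorem 3, and Proposition 4 gives parameters for which both outliers exist. They rest on Theorem 1, which uses no randomness in the data and covers a class of losses. For large $\tau$, Theorem 5 shows that our trapping range on the sphere is optimal up to a factor of $3.57$.

## 3. A motivating example

The curvature of a single term of (1) is
$$V_i''(0)=-\frac{2y_i^2}{a+y_i^2}\quad\text{on the barrier},\qquad V_i''(\pm y_i)=\frac{4y_i^2}{a+y_i^2}\quad\text{in either well}.$$
The second value does not depend on which well is chosen. So every zero of the loss has the same Hessian as $w^\star$, and this matrix is $-2$ times the Hessian at the origin. The softest direction at the origin is exactly the stiffest direction at any zero.

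Now take the free flow with $a=3/2$, $\alpha=0.9$ and small fixed $\tau$ and $r$. We will see that this direction is correlated with the signal. The predictions $z_i$ start near their barriers and fall into the wells, and we must decide whether they choose their signs in a way that reflects the signal.

In the variable $z$, the loss has $3^n$ critical points, all but $2^n$ of them unstable. If a positive fraction of the predictions stayed on their barriers for a time of order $\log N$, an overlap could build up. Almost sure avoidance of saddles does not exclude this. The next theorem does.

## 4. Theory of the flow and of its Hessian

### 4.1. Convergence in dimension-free time

In this subsection, $X$ and the potentials $V_i$ are deterministic and need not come from (1).

**Assumption A.** There is $\kappa\ge2$ such that $1/\kappa\le n/N\le1-1/\kappa$, $\kappa^{-1}I\preceq K\preceq\kappa I$ and $r\le\kappa$. Each $V_i$ is even, $C^3$, and vanishes at a point $b_i\in\{0\}\cup[1/\kappa,\infty)$, with $\sum b_i^2\ge n/\kappa$ and $\sum b_i^4\le\kappa n$. Writing $d_i(z)=\operatorname{dist}(z,\{0,\pm b_i\})$,
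$$V_i(z)\ge\frac{(|z|-b_i)^2}{\kappa},\qquad|V_i'(z)|\ge\frac{d_i(z)}{\kappa},\qquad-\kappa\le V_i''(z)\le\kappa(1+z^2),$$
and $|V_i''|+|V_i'''|\le\kappa$ wherever $d_i\le1$.

The predictions obey the closed equation $\dot z=-Ag$, with $A=K$ for the free flow and $A=K-zz^{\mathsf T}/N$ on the sphere. Let $\mathcal G$ be the set of initial points for which
$$\mathcal L(0)\le\kappa n\quad\text{and}\quad A(t)\succeq\kappa^{-1}I\ \text{ for all }t\ge0.\tag{3}$$
Here $\mathcal L(t)$ is the loss at time $t$. The second condition is automatic for the free flow.

**Theorem 1.** *Under Assumption A, the following hold for both flows.*

1. *Almost surely on $\mathcal G$, the flow converges to a zero of $\mathcal L$.*
2. *For each $\varepsilon>0$ there is $T=T(\varepsilon,\kappa)$ such that, with $t_\varepsilon=T(1+\log^+(1/r))$,*
$$\mathcal L(t_\varepsilon)\le\varepsilon N\quad\text{and}\quad\sup_{t\ge t_\varepsilon}\|w(t)-w(t_\varepsilon)\|^2\le\varepsilon N$$
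*on $\mathcal G$, outside an event of probability at most $Te^{-n}$.*
3. *Suppose $\log^+(1/r)=o(\log N)$. For each $\varepsilon>0$, uniformly over the data and over deterministic unit vectors $u$,*
$$\mathbb P\Big(\mathcal G,\ \sup_{t\ge0}\frac{|u\cdot w(t)|}{\|w(t)\|}>\varepsilon\Big)\to0.$$

The proof is in Appendix A. Since $u$ may be any function of the data, the flow also stays asymptotically orthogonal to every spectral estimator computed from the data alone.

### 4.2. Hessian eigenspectrum and BBP condition

We return to Gaussian data with $\beta<1$. An extreme eigenvalue is an *informative outlier* if, for some $c>0$ and w.h.p., it is simple, lies at distance at least $c$ from the rest of the spectrum, and has a unit eigenvector $v$ with $|v\cdot e|\ge c$.

In the expectations below, $y$ has the law of a retained label and $\zeta$ is an independent standard Gaussian. A weight $P(y,\zeta)\le1$ is *supercritical* if, for some $\lambda>1$,
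$$\beta\,\mathbb E[p_\lambda^2]<1<\beta\,\mathbb E[p_\lambda(y^2-1)],\qquad p_\lambda=\frac P{\lambda-P}.\tag{4}$$
This is the criterion of [5, 6]. Our weights fall outside their hypotheses, so Appendix B proves the version we need.

**Lemma 2.** *Let $P\le1$ be even in each variable, continuous and non-increasing in $|\zeta|$, and satisfy $|P|\le C(1+\zeta^2)$. If $P$ is supercritical, the largest eigenvalue of $\mathcal M[P]=\sum_iP(y_i,z_i(0)/r)\,x_ix_i^{\mathsf T}$ is a positive informative outlier.*

### 4.3. From the lower edge to the upper edge

The relevant weights are
$$P^{\rm init}=\frac{y^2-3r^2\zeta^2}{a+y^2},\qquad P^{\rm fin}=\frac{y^2}{a+y^2}.$$

**Theorem 3.** *Consider the loss (1) with fixed $a\ge0$, $\tau>0$, $r>0$ and $0<\beta<1$. For the spherical flow, assume also*
$$\beta\,\mathbb E[a+y^2]<(1-\sqrt\beta)^2.\tag{5}$$

1. *W.h.p. the flow converges to a zero of $\mathcal L$, and $\sup_{t\ge0}|m(t)|\to0$ in probability.*
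2. *If $P^{\rm init}$ is supercritical, the smallest eigenvalue of $\mathcal H(0)$ is a negative informative outlier.*
3. *If $P^{\rm fin}$ is supercritical, the largest eigenvalue $\lambda_+$ of $\mathcal H(\infty)$ is an informative outlier. Call its unit eigenvector $v_+$.*
4. *For each $\varepsilon>0$ there is $T$, independent of $N$, such that for large $N$, with probability at least $1-\varepsilon$, the following holds for all $t\ge T$. The projection of $e$ on the negative eigenspace of $\mathcal H(t)$ has norm at most $\varepsilon$. If $P^{\rm fin}$ is supercritical, $v_+$ lies within $\varepsilon$ of the spectral subspace of $\mathcal H(t)$ for $[\lambda_+-\varepsilon,\lambda_++\varepsilon]$.*

**Proposition 4.** *All the hypotheses of Theorem 3, including both supercriticality conditions, hold in each of these cases:*

- *(a) the spherical flow with $a=0.01$, $\tau=3$ and $18\le\alpha\le20$;*
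- *(b) the free flow with $a=3/2$, any $\alpha\in(3/4,1)$, and all sufficiently small $\tau,r>0$.*

### 4.4. Escape at larger signal-to-noise ratio

The same loss does lead to weak recovery when there are more measurements.

**Theorem 5.** *Fix $a\ge0$ and $\theta>0$, and choose $\alpha$ so that $\beta\,\mathbb E[y^2]=\theta$. For all sufficiently large fixed $\tau$, the smallest eigenvalue of the initial Hessian of the spherical flow is a negative informative outlier. Moreover:*

1. *If $\theta<1$, all the conclusions of Theorem 3 hold.*
2. *If $\theta>(3+\sqrt{17})/2$, there is $c>0$ such that $|m(\infty)|\ge c$ w.h.p.*

Below the interpolation threshold, tuning the loss to improve the initial Hessian does not help.

**Proposition 6.** *For every $\alpha\in(1/2,1)$ there are a trimmed loss, satisfying Assumption A w.h.p., and a radius $r>0$ with the following properties. The initial Hessian of the free flow has a negative informative outlier, and $\sup_t|m(t)|\to0$ in probability.*

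These last three statements are proved in Appendices C and D.

## 5. Discussion and perspectives

**Fitting the labels reverses the curvature and can preserve the information.** In the cases of Proposition 4, the trained weights are uncorrelated with the signal, while the top eigenvector of their Hessian recovers it weakly. A study of the lower edge alone would classify these states as uninformative.

**The window has to last a time of order $\log N$.** The condition on $r$ in Theorem 1(3) is sharp in order. In case (b), the free flow linearized at the origin is $\dot w=\frac12\mathcal H(\infty)w$. Since $\|w(t)\|\le e^{Ct}\|w(0)\|$, the cubic terms contribute at most $Ce^{Ct}\|w(0)\|^3$ by time $t$. For $r=N^{-\gamma}$ with $\gamma$ large, the flow therefore aligns with $v_+$ at a time of order $\log N$. This is the implicit spectral initialization of [20]. For $r=N^{-o(1)}$ with $r\le1$, no overlap appears at any time.

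**What is not proved.** We do not cover $\tau=0$, where the wells of small labels degenerate, or $\beta\ge1$. In particular, we do not prove the numerical thresholds of [1]. The trapping states there have positive loss, while ours interpolate. Theorem 3(4) gives an arbitrarily small projection after a bounded time, but does not locate an exact transition time. We conjecture that $(3+\sqrt{17})/2$ is the limiting threshold in Theorem 5.

## Appendix A. Analysis of the flow

Constants $c,C$ depend only on $\kappa$ unless stated otherwise. All trajectories start in $\mathcal G$.

### A.1. Consequences of dissipation

By Assumption A, the critical points of $V_i$ are $0$ and $\pm b_i$, and $1/\kappa\le|V_i''|\le\kappa$ at each. The second derivative is negative at $0$ when $b_i>0$, and positive at $\pm b_i$.

The bound $\mathcal L(t)\le\kappa n$ gives $\|z(t)\|^2\le Cn$. We have $-\dot{\mathcal L}=\|\dot w\|^2=g^{\mathsf T}Ag$ and $|\mu|\le\|z\|\|g\|/N$. Hence, for $s\le t$,
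$$\int_s^t\big(\|g\|^2+\|\dot z\|^2+n\mu^2\big)\le C\big(\mathcal L(s)-\mathcal L(t)\big).\tag{A.1}$$

**Displacement.** The zeros of $d_i$ cut an interval of length $l$ into at most four pieces, so the integral of $d_i$ over it is at least $l^2/64$. Thus $\|z(t)-z(s)\|^2\le64\kappa\int_s^t\|g\|\|\dot z\|$.

The component of $w$ in the row space of $X$ is $X^{\mathsf T}K^{-1}z$. The component in $\ker X$ is constant for the free flow. On the sphere, it has a fixed direction and norm $\rho\sqrt N$, where
$$\rho^2=1-z^{\mathsf T}K^{-1}z/N,\qquad\dot\rho=\mu\rho.\tag{A.2}$$
Condition (3) gives $\rho\ge1/\kappa$. In both cases we obtain
$$\|w(t)-w(s)\|^2\le C\big(\mathcal L(s)-\mathcal L(t)\big).\tag{A.3}$$

So the flow converges, and $g=0$ at the limit by (A.1). There are finitely many such points $z$. At each one, the linearization $-A\operatorname{diag}(V_i'')$ is hyperbolic, and it has a positive eigenvalue unless $\mathcal L=0$. The stable manifolds of the unstable points have measure zero, and $z(0)$ has a density. This proves Theorem 1(1).

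**Loss and barriers.** Let $B(t)=\{i:|z_i(t)|<b_i/2\}$. For $i\notin B(t)$, Taylor's inequality with $V_i''\ge-\kappa$ gives $V_i\le|g_i|d_i+\kappa d_i^2/2\le Cg_i^2$. For $i\in B(t)$, we have $V_i\le V_i(0)\le\kappa b_i^2/2$. By Cauchy–Schwarz,
$$\mathcal L(t)\le C\|g(t)\|^2+C\sqrt{n|B(t)|}.\tag{A.4}$$

**Density.** The density of $z(0)$ is at most $(C/r)^n$. On the sphere, this follows from the formula for the marginals of the uniform measure; we may assume $n\le N-2$, since bounded $N$ is absorbed in $T$. The divergence of the field $-Ag$ is
$$-\sum_iA_{ii}V_i''+(n+1)\mu\ge-Cn(1+|\mu|).$$
Liouville's formula and (A.1) give, for every Borel set $U$ and every $s\ge1+\log^+(1/r)$,
$$\mathbb P(\mathcal G,\ z(s)\in U)\le e^{Csn}\operatorname{vol}(U).\tag{A.5}$$

### A.2. The flow cannot pause at positive loss

**Lemma A.1.** *For each $\varepsilon\in(0,1)$ there are $\gamma>0$ and an integer $\Lambda$, depending only on $\varepsilon$ and $\kappa$, with the following property. For every integer $s\ge1+\log^+(1/r)$, with $s'=(1+\Lambda)s$,*
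$$\mathbb P\big(\mathcal G,\ \mathcal L(s')\ge\varepsilon n,\ \mathcal L(s)-\mathcal L(s')\le\gamma n\big)\le C_se^{-n}.$$
*Here $C_s=1$ for the free flow. On the sphere, $C_s$ depends only on $s,\varepsilon,\kappa$.*

On this event, a fraction $\delta$ of the coordinates sit on their barriers. Other coordinates may still change wells, so the flow cannot be linearized about one saddle. We show instead that $(1-\delta/2)n$ numbers determine all of $z(s)$ to exponential accuracy.

*Proof.* We choose in turn a small $h=h(\kappa)<1/(2\kappa)$ with $1/h\in\mathbb N$, then $\delta=c\varepsilon^2$, then $\gamma\le h^3$, and finally $\Lambda$. Put
$$J=\Lambda s/h,\qquad t_k=s+kh,\qquad I_k=[t_k,t_{k+1}],\qquad\omega^2=(1+h\kappa^{-4})^{-J}.$$
For large $\Lambda$ we have $\omega\le h^2$. We consider only trajectories in the event of the lemma.

*Step 1: itineraries.* For $0\le k<J$, let $E_k$ be the set of $i$ such that $d_i(z_i(t))>h$ for some $t\in I_k$. We have
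$$\sup_{I_k}d_i^2\le h^{-1}\int_{I_k}d_i^2+2\int_{I_k}d_i|\dot z_i|.$$
Summing over $i,k$ and using $d_i\le\kappa|g_i|$ and (A.1), we get, for small $\gamma$,
$$\sum_k|E_k|\le Ch^{-3}\gamma n\le\delta n/8.\tag{A.6}$$
This bound does not grow with the length of the window.

Let $\pi_{ik}$ be a critical point of $V_i$ nearest to $z_i(t_k)$. If $i\notin E_k$, then $z_i$ stays within $h$ of $\pi_{ik}=\pi_{i,k+1}$ throughout $I_k$. Call $((E_k),(\pi_{ik}))$ the *itinerary*. By (A.6), the number of itineraries is at most
$$9^n\sum_{j\le n}\binom{nJ}j\le(9eJ)^n.$$

Let $B=\{i:\pi_{i0}=0<b_i\}$. Some $t\in I_0$ has $\|g(t)\|^2\le C\gamma n/h$. For small $\gamma$, (A.4) then gives $|B(t)|\ge2\delta n$. Since $B(t)\setminus E_0\subseteq B$, we have $|B|\ge\delta n$.

On the sphere, the functions $t\mapsto\int_s^t\mu$ on $[s,s']$ are uniformly $\frac12$-Hölder by (A.1). We partition them into $C_s$ classes of diameter at most $\omega^2$ in the supremum norm. The free flow needs only one class.

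*Step 2: a difference equation.* Let $z,z'$ have the same itinerary and the same class of multiplier. Put
$$\Delta=z-z',\qquad\Delta_k=\Delta(t_k),\qquad\nu_k=\|\Delta_k\|+\omega\sqrt n,\qquad F_k=\operatorname{diag}\big(V_i''(\pi_{ik})\big).$$
Then
$$\dot\Delta=-K(g-g')+\mu\Delta+(\mu-\mu')z'.\tag{A.7}$$
The constants in this step do not depend on $h$. By (A.1), $\int_{I_k}|\mu|\le Ch^2$. Integration by parts and (A.1) give, for $t\in I_k$,
$$\Big\|\int_{t_k}^t(\mu-\mu')z'\Big\|\le C\omega^2\sqrt n,\qquad\Big|\int_{t_k}^t(\mu-\mu')\Delta^{\mathsf T}K^{-1}z'\Big|\le C\omega^2n.$$
Also $\Delta\cdot(g-g')\ge-\kappa\|\Delta\|^2$. Gronwall's inequality for $\Delta^{\mathsf T}K^{-1}\Delta$ therefore yields $\sup_{I_k}\|\Delta\|\le C\nu_k$.

On $I_k$, write $g-g'=F_k\Delta+\phi+\xi$, with $\xi$ supported on $E_k$ and $\phi$ on its complement. The bound on $V_i'''$ gives $\|\phi\|\le\kappa h\|\Delta\|$. We need no bound on $\xi$. Integrating (A.7),
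$$\Delta(t)=\Delta_k-K\int_{t_k}^t\xi+O(h\nu_k),$$
$$\Delta_{k+1}=\Delta_k-KF_k\int_{I_k}\Delta-K\int_{I_k}\xi+O(h^2\nu_k).$$
Substituting the first line into the second gives
$$\operatorname{dist}\big(\Delta_{k+1}-(I-hKF_k)\Delta_k,\ W_k\big)\le Ch^2\nu_k,\tag{A.8}$$
where $W_k=K\mathbb R^{E_k}+KF_kK\mathbb R^{E_k}$. This subspace depends only on the itinerary and has dimension at most $2|E_k|$.

*Step 3: a short record.* For a fixed itinerary, let the vector $R(z)$ consist of

- the coordinates of $z(s)$ outside $B$;
- for each $k$, the orthogonal projection of $z(t_{k+1})-(I-hKF_k)z(t_k)$ on $W_k$;
- for each $k$, the coordinates of $z(t_{k+1})$ in $E_k$.

By (A.6), $R(z)$ lies in a space of dimension at most $(1-\delta)n+3\delta n/8\le(1-\delta/2)n$. Its norm is at most $C\sqrt{Jn}$. We claim that, for $z,z'$ as in Step 2,
$$\|R(z)-R(z')\|\le\omega\sqrt n\quad\Longrightarrow\quad\|\Delta_0\|\le C\omega\sqrt n.\tag{A.9}$$

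Under the hypothesis of (A.9), the bound (A.8) gives
$$\|\Delta_{k+1}-(I-hKF_k)\Delta_k\|\le Ch^2\|\Delta_k\|+C\omega\sqrt n.$$
Set $q_k=-\Delta_k^{\mathsf T}F_k\Delta_k$. The matrix $F_{k+1}-F_k$ is supported on $E_k$, where $\Delta_{k+1}$ has norm at most $\omega\sqrt n$. Since $F_kKF_k\succeq\kappa^{-3}I$, expanding $q_{k+1}$ gives
$$q_{k+1}\ge q_k+(2h\kappa^{-3}-Ch^2)\|\Delta_k\|^2-C\omega\sqrt n\,\|\Delta_k\|-C\omega^2n.$$
Fix $h$ so that $Ch\le\kappa^{-3}/2$; later constants may depend on it. Young's inequality and $\|\Delta_k\|^2\ge q_k/\kappa$ give a constant $C_1$ such that
$$q_{k+1}-C_1\omega^2n\ge(1+h\kappa^{-4})(q_k-C_1\omega^2n).$$
Since $q_J\le Cn$, iterating and using the definition of $\omega$ yields $q_0\le C\omega^2n$. On the other hand,
$$q_0\ge\kappa^{-1}\|\Delta_0|_B\|^2-\kappa\|\Delta_0|_{B^c}\|^2,\qquad\|\Delta_0|_{B^c}\|\le\omega\sqrt n.$$
This proves (A.9).

*Step 4: volume.* For each itinerary, partition the possible records into at most $(C\sqrt J/\omega)^{(1-\delta/2)n}$ sets of diameter $\omega\sqrt n$. By (A.9), each such set, together with a class of multiplier, confines $z(s)$ to a ball of volume at most $(C\omega)^n$. So $z(s)$ lies in a deterministic set of volume at most $C_s(CJ^{3/2}\omega^{\delta/2})^n$. By (A.5), the probability in the lemma is at most
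$$C_s\big[C(\Lambda s)^{3/2}e^{Cs-c\delta\Lambda s}\big]^n.$$
For large $\Lambda$, the bracket is at most $e^{-1}$ for all $s\ge1$. ∎

### A.3. End of the proof of Theorem 1

*Part 2.* Let $s_0=\lceil1+\log^+(1/r)\rceil$, $s_j=(1+\Lambda)^js_0$ and $j_*=\lceil\kappa/\gamma\rceil$. The loss drops by at most $\gamma n$ in one of the windows $[s_j,s_{j+1}]$ with $j<j_*$. Lemma A.1 gives
$$\mathbb P\big(\mathcal G,\ \mathcal L(s_{j_*})\ge\varepsilon n\big)\le\sum_{j<j_*}C_{s_j}e^{-n}.$$
Apply this with a smaller $\varepsilon$ and use (A.3).

*Part 3.* Two trajectories satisfy
$$\frac d{dt}\|w-w'\|^2=-2\Delta\cdot(g-g')+(\mu+\mu')\|w-w'\|^2\le(2\kappa^2+\mu+\mu')\|w-w'\|^2.$$
By (A.1), the map $w(0)\mapsto u\cdot w(t)$ is $e^{C(1+t)}$-Lipschitz on $\mathcal G$. It is odd, and $\mathcal G=-\mathcal G$. Extend it to $\mathbb R^N$ with the same Lipschitz constant and take the odd part, which has mean zero. Gaussian or spherical concentration gives
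$$\mathbb P\big(\mathcal G,\ |u\cdot w(t)|>\eta r\sqrt N\big)\le2\exp\big(-c\eta^2Ne^{-C(1+t)}\big).$$

Now $t_\varepsilon=o(\log N)$, and $\|w(t)-w(t')\|^2\le\kappa n|t-t'|$. A union bound over a grid of mesh $1/N$ gives $\sup_{t\le t_\varepsilon}|u\cdot w(t)|=o(r\sqrt N)$ in probability on $\mathcal G$. W.h.p. we also have $\|w(t)\|\ge cr\sqrt N$ for all $t$, because the free flow preserves the component in $\ker X$. This handles $t\le t_\varepsilon$.

For $t\ge t_\varepsilon$, part 2 gives $|u\cdot w(t)|\le(\sqrt\varepsilon+o(1))\sqrt N$. For small $\varepsilon$ it also gives $\|z(t)\|\ge\|b\|-\sqrt{\kappa\varepsilon N}\ge c\sqrt N$, so $\|w(t)\|\ge c\sqrt N$. Letting $\varepsilon\to0$ finishes the proof. ∎

## Appendix B. Random matrix analysis

From here on, constants may depend on the fixed parameters of the model.

### B.1. Proof of Lemma 2

Condition on $n$ and $w(0)$. Let $e'$ be the normalized component of $w(0)$ orthogonal to $e$, and write
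$$x_i=(y_ie+\zeta_ie')/\sqrt N+\xi_i,\qquad\xi_i\perp e,e'.$$
Then $z_i(0)/r=(1+o(1))\zeta_i+o(1)y_i$. The diagonal matrix $D$ of weights is independent of the Gaussian matrix $\Xi$ with rows $\xi_i$. Put
$$\mathcal M_\perp=\Xi^{\mathsf T}D\Xi,\qquad\psi(\lambda)=\lambda(1+\beta\,\mathbb Ep_\lambda),\qquad\text{so that}\quad\psi'(\lambda)=1-\beta\,\mathbb Ep_\lambda^2.$$

We use two standard facts about this unspiked matrix. If $\lambda>1$ and $\psi'(\lambda)>0$, then for some $c>0$,
$$\lambda_{\max}(\mathcal M_\perp)\le\psi(\lambda)-c\ \text{ w.h.p.},\qquad\frac1N\operatorname{Tr}\big(\psi(\lambda)-\mathcal M_\perp\big)^{-1}\to\frac1\lambda.\tag{B.1}$$
The limiting law and its support are given in [21]. The absence of eigenvalues outside the support, for bounded weights of either sign, is in [22]. For weights unbounded below, apply the latter to $\max(P,-\Gamma)$ with $\Gamma$ large. This can only increase the matrix, and it changes $\psi$ and $\psi'$ arbitrarily little.

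Take $\lambda$ as in (4), and let $Y$ be the $n\times2$ matrix with rows $(y_i,\zeta_i)$. The Schur complement of $\mathcal M[P]-\psi(\lambda)$ on $\operatorname{span}(e,e')$ is
$$\Sigma=\frac1NY^{\mathsf T}\mathcal TY-\psi(\lambda)I_2,\qquad\mathcal T=D+D\Xi\big(\psi(\lambda)-\mathcal M_\perp\big)^{-1}\Xi^{\mathsf T}D.$$

Multiplying the rows $\xi_i$ by independent random signs preserves their law and $\mathcal M_\perp$. It multiplies $\mathcal T_{ij}$ by the product of the signs. W.h.p., $\|\mathcal T\|$ and the entries of $Y$ are at most polylogarithmic in $N$. So the terms with $i\ne j$ contribute to $\Sigma$ with conditional mean zero and variance $N^{-1+o(1)}$.

For the diagonal terms, the Sherman–Morrison formula, concentration of Gaussian quadratic forms and (B.1) give
$$\mathcal T_{ii}-\frac{D_{ii}}{1-D_{ii}/\lambda}\to0\quad\text{in probability}.$$
W.h.p., $|\mathcal T_{ii}|\le C(|D_{ii}|+D_{ii}^2)$ for all $i$. Exchangeability and uniform integrability let us average, and we obtain
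$$\Sigma\to\lambda\operatorname{diag}\Big(\beta\,\mathbb E[p_\lambda(y^2-1)]-1,\ \ \beta\,\mathbb E[p_\lambda(\zeta^2-1)]-1\Big).$$
The first entry is positive by (4). The second is negative because $p_\lambda$ is non-increasing in $\zeta^2$. Thus $\mathcal M[P]$ has exactly one eigenvalue above $\psi(\lambda)$, and its compression to $e^\perp$ has none.

Condition (4) also holds at some $\lambda'>\lambda$, and $\psi(\lambda')>\psi(\lambda)$. This gives the gap. Since $\|\mathcal M[P]e\|\le C$ w.h.p., the top eigenvector $v$ satisfies
$$\psi(\lambda')\le v^{\mathsf T}\mathcal M[P]v\le\psi(\lambda)+C|v\cdot e|,$$
which bounds the overlap below. The eigenvalue is positive because $\mathcal M_\perp$ has a kernel. ∎

### B.2. Proof of Theorem 3

*Part 1.* Now write $X=ye^{\mathsf T}/\sqrt N+\Xi$ with $\Xi e=0$, so that $K=yy^{\mathsf T}/N+\Xi\Xi^{\mathsf T}$. The extreme eigenvalues of $\Xi\Xi^{\mathsf T}$ tend to $(1\pm\sqrt\beta)^2$. Take $b_i=|y_i|$ and $c_0=\tau^2/(a+\tau^2)$. Factoring $z^2-y_i^2$ gives
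$$V_i\ge\tfrac12c_0(|z|-b_i)^2,\qquad|V_i'|\ge c_0d_i.$$
The other bounds follow from $V_i''=(6z^2-2y_i^2)/(a+y_i^2)$. So Assumption A and $\mathcal L(0)\le\kappa n$ hold w.h.p. for a fixed $\kappa$.

On the sphere, we must also bound $A$ below. By (A.2), $\rho$ decreases only when $\mu<0$. In that case $\sum z_i^4/(a+y_i^2)\le\|z\|^2$, and Cauchy–Schwarz gives $\|z\|^2\le\sum(a+y_i^2)$. Hence, whenever $\rho$ decreases,
$$\rho^2\ge1-\frac{\beta\,\mathbb E[a+y^2]}{(1-\sqrt\beta)^2}-o(1).$$
By (5), and since $\rho(0)^2\to1-\beta$, the function $\rho$ stays bounded below. As $A\succeq\rho^2K$, the event $\mathcal G$ holds w.h.p. after enlarging $\kappa$. Theorem 1, applied conditionally on the data with $u=e$, proves part 1.

*Parts 2 and 3.* We have $\mathcal H(0)=-2\mathcal M[P^{\rm init}]$. By part 1, w.h.p. $\mathcal H(\infty)$ equals $H:=4\mathcal M[P^{\rm fin}]$. Apply Lemma 2.

*Part 4.* We claim that for each $\varphi\in C_0(\mathbb R)$ and $\eta>0$ there is $T$ such that, for large $N$ and with probability at least $1-\eta$,
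$$\sup_{t\ge T}\big\|\big(\varphi(\mathcal H(t))-\varphi(H)\big)e\big\|\le\eta.\tag{B.2}$$
By density, it suffices to treat $\varphi(x)=(x-\sigma)^{-1}$ with $\sigma\notin\mathbb R$. Choose a polynomial $Q$ with $|(x-\sigma)Q(x)-1|\le\eta'$ on $[0,4\kappa]$, and let $u=Q(H)e$.

Let $H_{-i}$ be $H$ without its $i$th term. On $\{\|K\|\le\kappa\}$, telescoping $H^j-H_{-i}^j$ gives
$$|x_i^{\mathsf T}H^je|\le C_j\sum_{l\le j}|x_i^{\mathsf T}H_{-i}^le|.$$
Since $x_i$ is independent of $H_{-i}$, the right side has fourth moment $O(N^{-2})$ on this event. So $\sum_i|x_i\cdot u|^4\le C'/N$ with probability at least $1-\eta/2$, where $C'$ depends on $Q$ and $\eta$.

Let $\bar z$ keep the entries of $Xu$ of modulus above $\Gamma/\sqrt N$ and be zero elsewhere. Put $u'=u-X^{\mathsf T}K^{-1}\bar z$. Then $\|Xu'\|_\infty\le\Gamma/\sqrt N$ and $\|u'-u\|^2\le\kappa C'/\Gamma^2$. Moreover,
$$\big(V_i''(z_i)-V_i''(y_i)\big)^2=\frac{72\,V_i(z_i)}{a+y_i^2}.$$
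It follows that $\|(H-\sigma)u'-e\|$ and $\|(\mathcal H(t)-\sigma)u'-e\|$ are both at most
$$\eta'+C_\sigma\sqrt{C'}/\Gamma+C\Gamma\sqrt{\mathcal L(t)/N}.$$
Choose $\eta'$ small, then $\Gamma$ large, then $T$ large by Theorem 1(2). Both resolvents have norm at most $1/|\operatorname{Im}\sigma|$, so (B.2) follows.

Let $e_X$ be the projection of $e$ on the row space of $X$. Both matrices vanish on $\ker X$, so (B.2) also holds for $e_X$. On the row space, the spectrum of $H$ lies in a fixed interval $[c,C]$ with $c>0$. Take $\varphi$ equal to one there and supported in $(0,\infty)$. Then $e_X$ is within $\eta$ of the positive eigenspace of $\mathcal H(t)$, which proves the first assertion.

For the second, fix a finite family of bump functions whose supports are shorter than $\varepsilon$ and than the spectral gap, and such that at each point of $[0,4\kappa]$ one of them equals one. For one of these, $\varphi(H)e=(v_+\cdot e)v_+$. Apply (B.2) to the family and use $|v_+\cdot e|\ge c$. ∎

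## Appendix C. Explicit ranges of parameters

**Proof of Proposition 4(a).** Here $0.0485<\beta<0.054$ and $10.84<\mathbb E[y^2]<10.85$. The left side of (5) is below $0.587$ and the right side is above $0.589$.

Take $\lambda=1.24$. For both weights, $|p_\lambda|\le1/0.24$, so $\beta\,\mathbb Ep_\lambda^2<1$. Since $y^2\ge9$, both also satisfy $\lambda-P\le(0.724+\zeta^2)/3$. The identity
$$\mathbb E\frac1{x^2+\zeta^2}=\frac{\sqrt{2\pi}}x\,e^{x^2/2}\,\mathbb P(\zeta>x)$$
gives a value above $0.835$ at $x^2=0.724$. Hence $\mathbb E_\zeta\,p_\lambda>2.1$ for every retained $y$, and
$$\beta\,\mathbb E[p_\lambda(y^2-1)]>0.0485\times2.1\times9.84>1.\qquad∎$$

**Proof of Proposition 4(b).** First evaluate (4) at $\tau=r=0$. Both weights give $p_\lambda=y^2/D_\lambda$, where $D_\lambda=3\lambda/2+(\lambda-1)y^2$. Gaussian integration by parts gives
$$\mathbb E[p_\lambda(y^2-1)]-\mathbb E[p_\lambda^2]=\mathbb E\frac{y^2(3\lambda-y^2)}{D_\lambda^2}.$$
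This is positive for $\lambda>1$, because $\mathbb E[y^2(3-y^2)]=0$ and $D_\lambda^{-2}$ decreases in $y^2$. As $\lambda$ increases from $1$, the quantity $\alpha\,\mathbb Ep_\lambda^2$ decreases from $4\alpha/3>1$ to $0$. So (4) holds just after it crosses $1$. For that $\lambda$, the function $p_\lambda$ is bounded uniformly in $\tau$ and $r$. The strict inequalities therefore persist for small $\tau,r>0$. ∎

**Proof of Proposition 6.** Keep the measurements for which $|y|$ is at distance at least $\tau$ from $\{0,1\}$, and set
$$V(z)=\begin{cases}\frac12(y^{-2}-1)z^2,&|y|<1,\\[2pt](1-y^{-2})(z^2-y^2)^2/(4y^2),&|y|>1.\end{cases}$$
Assumption A holds w.h.p., with $b=0$ in the first case and $b=|y|$ in the second, and so does (3). Theorem 1 gives the statement on $m$.

The weight $P=-V''(r\zeta)$ meets the regularity conditions of Lemma 2, whose proof applies to this trimming as well. At $\tau=r=0$ it is the optimal preprocessing $1-y^{-2}$ of [7], and
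$$p_\lambda=\frac{y^2-1}{1+(\lambda-1)y^2}.$$
Thus $p_\lambda(y^2-1)>p_\lambda^2$ almost surely, and $\alpha\,\mathbb Ep_\lambda^2\to2\alpha>1$ as $\lambda\downarrow1$. We conclude as in the previous proof. ∎

## Appendix D. Proof of Theorem 5

Here $o(1)$ denotes errors that vanish when $N\to\infty$ and then $\tau\to\infty$. Note that $\beta\le\theta/\tau^2$.

*Initial outlier and part 1.* Take $\lambda=1+\theta/2$. For each $\zeta$, both weights tend to $1$ uniformly over $|y|\ge\tau$. Hence $\beta\,\mathbb Ep_\lambda^2\to0$ and $\beta\,\mathbb E[p_\lambda(y^2-1)]\to2$. Both weights are therefore supercritical for large $\tau$, and Lemma 2 gives the initial outlier. If $\theta<1$, then (5) also holds.

*Part 2.* The loss is analytic, so the spherical flow converges to a critical point $w$ [23]. Almost surely this point is not a strict saddle [15], meaning that $\mathcal H-\mu I$ is non-negative on $w^\perp$. We show that this is impossible if $|m|\le c$, for a small $c=c(\theta)$.

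Let $v=X^{\mathsf T}K^{-1}y$ be the projection of $w^\star$ on the row space, so that $Xv=y$. Since $\|\Xi\Xi^{\mathsf T}-I\|=o(1)$, the Sherman–Morrison formula gives
$$\chi:=\|v\|^2/N=\theta/(1+\theta)+o(1).$$
From $z=my+\Xi w$ we get $Z:=\|z\|^2/N\le1+O(c)+o(1)$. A direct computation and Cauchy–Schwarz give
$$\begin{aligned}v^{\mathsf T}(\mathcal H-\mu I)v&=\sum_i\frac{2y_i^2}{a+y_i^2}\Big[(3+\chi)z_i^2-y_i^2-\chi\frac{z_i^4}{y_i^2}\Big]\\&\le2N\Big[(3+\chi)Z-\theta-\frac{\chi Z^2}\theta+o(1)\Big].\end{aligned}$$
The last bracket increases with $Z$ on $[0,2]$. It is therefore at most
$$\frac{2+3\theta-\theta^2}{1+\theta}+O(c)+o(1),$$
and the first term is negative when $\theta>(3+\sqrt{17})/2$.

It remains to make $v$ tangent. The component of $w$ in $\ker X$ is parallel to that of $w(0)$, so its scalar product with $w^\star$ is $o(N)$. Hence $v\cdot w/N=m+o(1)$. The bounds on $Z$ and on $\mathcal L(w)\le\mathcal L(0)$ give
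$$|\mu|+\frac1N\sum_i|V_i''(z_i)|(y_i^2+z_i^2)\le C,$$
uniformly in large $\tau$. Replacing $v$ by $v-(v\cdot w/N)w$ thus changes the quadratic form by $(O(c)+o(1))N$. For small $c$ and large $\tau$ the form is still negative, a contradiction. ∎
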